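# A logarithmic limit on CPU reclaiming for hard reservations under global EDF

Claude

*Autonomous unpublished manuscript*

## Abstract

On one processor, the GRUB reclaiming algorithm gives a backlogged server its full proportional share in every server period. We determine how much of this guarantee can be kept on $m\ge2$ processors, for hard reservations scheduled by global EDF. Let $W$ be the ratio between the largest and the smallest bandwidth. The parallel reclaiming rule of Abeni, Lipari, Parri and Sun guarantees a fraction $\Theta(1/W)$ of the share. Over all server sets admitted by the Goossens–Funk–Baruah test, this is within a factor of two of the best worst-case guarantee of any on-line rule for managing budgets. For sets that pass the test with a fixed normalised slack $\sigma>0$, the best guarantee is $\ln(1+\sigma)/\ln W$ as $W\to\infty$, up to a factor $m/(m-1)+o(1)$. A new rule attains it. No amount of slack raises the worst-case guarantee above order $\log\log W/\log W$.

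## 1 Introduction

A CPU reservation protects a task by granting it a budget in every period. With *hard* reservations, such as those of `SCHED_DEADLINE` in Linux, a task that has spent its budget waits for the next period, even if processors are idle. A reclaiming rule reduces this waste by making budgets last longer.

On a single processor, GRUB [10] does so with a clear guarantee. In each of its periods, a backlogged server obtains at least what it would get if the processor were divided, in proportion to bandwidth, among the servers active during that period. Abeni, Lipari, Parri and Sun [2] extended GRUB to global EDF in two ways, called *parallel* and *sequential* reclaiming. Their analysis concerns the safety of these rules. Here we ask how much a multiprocessor rule can promise to deliver.

We call a rule *$\eta$-fair* if, in every period, a backlogged server receives both its reserved budget and a fraction $\eta$ of its proportional share. Two parameters govern the best possible $\eta$:

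1. the *spread* $W=U_{\max}/U_{\min}$ of the bandwidths;
2. the *slack* $\sigma$, which is the bandwidth per processor left free by the test of Goossens, Funk and Baruah (GFB) [7], in units of $U_{\max}$.

We consider every on-line rule that keeps global EDF and the state transitions of the hard Constant Bandwidth Server (CBS), whatever it does to the budgets. For $m\ge2$ and large $W$, the worst-case guarantees are as follows.

| Slack | Parallel reclaiming | Best possible |
|---|---|---|
| $\sigma=0$ | $\Theta(1/W)$ | $\Theta(1/W)$ |
| $0<\sigma\le1$ | $\Theta(1/W)$ | $\Theta\big((\sigma+1/W)/\ln(3+\sigma W)\big)$ |
| fixed $\sigma>0$ | $\Theta(1/W)$ | $C\ln(1+\sigma)/\ln W$ |
| $\sigma\ge\ln W$ | $\Theta(1/W)$ | $C\ln\ln W/\ln W$ |

Here $1-o(1)\le C\le m/(m-1)+o(1)$. Thus a fixed slack allows the loss of parallel reclaiming to be reduced from linear to logarithmic in $W$, and no further.

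We also prove a long-run limit for safe rules that change their rates only on activations and deactivations, and charge identical servers alike. With enough servers, such a rule can be made to leave almost $m-1$ processors idle while more than $m$ tasks have work to do.

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 recalls the existing algorithms. Section 5 proves the limits. Section 6 describes the new rule, and Section 7 proves its correctness and optimality. Section 8 concludes.

## 2 Related work

Reclaiming for the CBS [1] was first studied on one processor. CASH [4] and BACKSLASH [9] pass unused budgets between servers. GRUB [10] slows the consumption of the running server's budget, and SHRUB [11] distributes spare bandwidth according to weights.

For global EDF, M-CASH [12] combines unused budgets with bandwidth reclaiming. The closest work to ours is [2], whose model we use. Zahaf, Lipari and Abeni [15] later compared the rules of [2], by simulation, with partitioned GRUB plus temporary migrations. We know of no earlier bound on the fraction of the proportional share that multiprocessor reclaiming can guarantee.

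Our notion of share is the usual one for multiprocessors, given by the weight readjustment of Chandra et al. [5]. Block, Anderson and Devi [3] study how closely global EDF can follow changing shares. Their schemes re-plan jobs when shares change and are aimed at soft real-time systems, whereas our server deadlines are fixed by the CBS.

Logarithmic losses are known in dynamic fair division. Li, Li and Li [8] prove a tight $\Theta(\log n)$ ratio for $n$ players with unequal demands when reallocation is limited. In another of their lower bounds, each newcomer takes a fraction of what the first player still holds. Our construction erodes a server's period in the same way, using nested windows with a common deadline, as in the speed-scaling examples of Yao, Demers and Shenker [14]. The loss that we find is specific to multiprocessors, since it is absent for $m=1$.

Our correctness proof uses GRUB's virtual time [10] and the work-comparison argument of [7, 13]. The new step is to weight processor time according to the active servers.

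## 3 System model and definitions

Each task is served by a server $S_i$ with period $P_i$, bandwidth $U_i\in(0,1]$ and maximum budget $Q_i=U_iP_i$. Arrival and execution times are arbitrary, and we allow endless jobs. A server is *backlogged* when its task has unfinished work.

There are $m\ge2$ identical processors, scheduled by global EDF (G-EDF) on the server deadlines. Ties follow a fixed order of the servers. Time is continuous and starts at $0$. A bounded interval contains finitely many events, and the state at time $t$ is the state after the events at $t$.

For a set $A$ of servers, $U(A)$ is its total bandwidth, and $U$ is the total over all servers. We write
$$u=\max_iU_i,\qquad v=\min_iU_i,\qquad W=u/v .$$

A task cannot use more than one processor, so proportional shares must be capped at $1$.

**Definition 1.** Let $N_A(\theta)=\sum_{i\in A}\min\{1,U_i/\theta\}$. The *level* of $A$ and the *fair share* of $S_i\in A$ are
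$$\lambda(A)=\inf\{\theta>0:N_A(\theta)\le m\},\qquad f_i(A)=\frac{U_i}{\max\{U_i,\lambda(A)\}} .$$

The function $N_A$ is continuous and non-increasing, which gives three facts.

- **(F1)** For $\theta>0$, $N_A(\theta)\le m$ if and only if $\theta\ge\lambda(A)$.
- **(F2)** If $|A|\le m$, then $\lambda(A)=0$. Otherwise $\lambda(A)>v$ and $N_A(\lambda(A))=m$.
- **(F3)** The fair shares sum to $\min\{m,|A|\}$, and $f_i(A)$ does not increase when $A$ grows.

## 4 Background

### 4.1 CBS and GRUB

We use the hard CBS as described in [2]. A server has a budget $q_i$ and a deadline $d_i$. It starts *Inactive*, and we call it *active* in the other three states.

1. A job arriving at an Inactive server at time $t$ sets $q_i=Q_i$ and $d_i=t+P_i$. The server becomes *ActiveContending*.
2. An ActiveContending server becomes *ActiveNonContending* when it runs out of work. It becomes *Recharging* when it has work but no budget.
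3. A Recharging server waits until $d_i$. It then sets $q_i=Q_i$, adds $P_i$ to $d_i$, and contends again.
4. A job arriving at an ActiveNonContending server makes it contend, with $q_i$ and $d_i$ unchanged.
5. An ActiveNonContending server becomes Inactive as soon as $q_i\ge(d_i-t)U_i$.

G-EDF runs the contending servers with the earliest deadlines, up to $m$ of them. We write $A(t)$ for the set of active servers. Transitions 1 and 3 start a *server period* $[d_i-P_i,d_i)$. A server *misses its deadline* if it contends up to $d_i$ and still has budget left. What happens after a miss is immaterial here, provided that a backlogged server is still refilled only by transition 3, at or after $d_i$.

**Definition 2.** A *budget rule* keeps G-EDF and transitions 1–5. It may change the budgets of servers that are not Recharging in any way, and may choose where each running server executes. Its decisions are a function of the server parameters and of the jobs released so far, including their execution times.

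Both rules of [2] are budget rules, for any initialisation and any placement of the inactive bandwidth. Algorithms that let a depleted server run before its deadline, in the background or with a postponed deadline, are not.

**Definition 3.** Let $0\le\eta\le1$. A rule is *$\eta$-fair* on a server set if the following holds in every run. Whenever $S_i$ is backlogged throughout a server period, it executes in that period for at least
$$P_i\max\{U_i,\ \eta f_i(B)\},$$
where $B$ is the set of servers active at some time in the period.

The case $\eta=0$ is temporal isolation. On one processor, GRUB consumes the running server's budget at rate $U(A(t))$ and meets all server deadlines if $U\le1$ [10, 2]. It is therefore $1$-fair.

### 4.2 Admission control and parallel reclaiming

G-EDF can miss deadlines at low utilisation [6], so an admission test is needed. The GFB test [7] accepts a set if $U\le m-(m-1)u$. We define the *slack* as
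$$\sigma=\frac{m-(m-1)u-U}{mu},$$
so that the test reads $\sigma\ge0$. Let
$$s(A)=\frac{U(A)+(m-1)u}{m}.$$
For $S_i\in A$ we have $U_i\le s(A)\le1-\sigma u$. With the initialisation recommended in [2], parallel reclaiming consumes each running server's budget at rate $s(A(t))$.

**Theorem 1** (Theorem 4 and Section 5.1 in [2]). *If $\sigma\ge0$, no server misses a deadline under parallel reclaiming.*

This will also follow from Theorem 4 below.

**Lemma 1.** *On every set with $\sigma\ge0$, parallel reclaiming is $\eta$-fair for $\eta=\frac{m}{2(m-1)W+1}$, and for no $\eta>\frac{m}{(m-1)W+1}$.*

*Proof.* Let $S_i\in A$ and $y=\max\{U_i,\lambda(A)\}$, so that $u\le Wy$. By (F1), $N_A(y)\le m$. Hence the number $h$ of servers of $A$ with bandwidth above $y$ is at most $m-1$, and
$$U(A)\le hu+(m-h)y\le((m-1)W+1)\,y .$$
Therefore
$$\frac{U_i/s(A)}{f_i(A)}=\frac{y}{s(A)}\ge\frac{m}{2(m-1)W+1}.$$
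By Theorem 1, a server backlogged throughout a period spends its whole budget in it. The first claim follows from (F3) and $s(A)\le1$.

For the second claim, let the smallest server run alone. Its fair share is $1$, and it executes for a fraction $mv/(v+(m-1)u)$ of its period. ∎

Let $\eta^*(m,W,\sigma)$ be the supremum of the $\eta$ such that every server set with spread at most $W$ and slack at least $\sigma$ has an $\eta$-fair budget rule. The rule may be tailored to the set, including its periods.

## 5 Limits of reclaiming rules

### 5.1 Arbitrary budget rules

Suppose that one large server is active together with a few tiny ones. The large server can use only one processor, so the tiny ones are entitled to all the others. A group of $m$ tiny servers can use this entitlement on all processors at once, which stalls the large server. A second group can then do the same with half the entitlement, a third with one third, and so on.

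**Theorem 2.** *Let $\sigma\ge0$, $0<\eta\le1$, and let $J$ be an integer with $1\le J\le(m-1)W/m$. Suppose that*
$$\prod_{j=1}^{J}\Big(1-\frac{(m-1)\eta}{mj}\Big)<\max\Big\{\eta,\ \frac1{1+\sigma+J/W}\Big\}. \tag{1}$$
*Then there are server sets with spread $W$, slack $\sigma$ and arbitrarily small $u$ on which no budget rule is $\eta$-fair.*

*Proof.* Put $z_0=1$ and $z_j=z_{j-1}\big(1-\frac{(m-1)\eta}{mj}\big)$, so that $z_J$ is the left side of (1). Take any integer $K\ge1$, and set
$$u=\frac1{1+\sigma+(J+K)/W},\qquad v=\frac uW .$$
The server set consists of:

- a server $S_0$ with bandwidth $u$ and period $1+\delta$, where $\delta>0$ is chosen below;
- for $j=1,\dots,J$, a *batch* of $m$ servers with bandwidth $v$ and period $z_{j-1}$;
- $mK$ *padding* servers with bandwidth $v$ and period $z_J$.

Its slack is $1/u-1-(J+K)/W=\sigma$, and $u\to0$ as $K\to\infty$.

Let $B_j$ consist of $S_0$ and the first $j$ batches. Its level is $mjv/(m-1)$, because this number lies in $(v,u]$ and solves $N_{B_j}(\theta)=m$. So in $B_j$ the fair share of $S_0$ is $1$, and that of every other server is $(m-1)/(mj)$.

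Assume that some budget rule is $\eta$-fair. Give $S_0$ an endless job at time $0$. At time $1-z_{j-1}$, give each server of batch $j$ a job of length
$$z_{j-1}-z_j=z_{j-1}\,\eta\,\frac{m-1}{mj}.$$
All batch servers obtain deadline $1$, and so have priority over $S_0$.

We claim that batch $j$ occupies all processors during $[1-z_{j-1},1-z_j)$. By induction, the earlier batches have finished when it arrives, so its servers start at once. The claim can fail only if one of them becomes Recharging before finishing its job.

In that case, consider the run with no releases after batch $j$. The rule cannot distinguish it from the present run before time $1-z_j$, so the same server becomes Recharging there. It stays backlogged until time $1$ and executes for less than $z_{j-1}\eta(m-1)/(mj)$. Only servers of $B_j$ are ever active in that run, so this contradicts $\eta$-fairness. The claim follows.

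Consequently $S_0$ executes for at most $z_J+\delta$ in its first period. Its fair share is $1$, and therefore
$$z_J+\delta\ge\eta. \tag{2}$$

Now extend the run by giving each padding server a job of length $vz_J$ at time $1-z_J$. These servers also obtain deadline $1$. Each job equals the maximum budget of its server, so by temporal isolation none of them becomes Recharging before finishing. They execute in $K$ rounds and occupy all processors for $Kvz_J<z_J$ time units. Temporal isolation of $S_0$ then requires
$$z_J(1-Kv)+\delta\ge u. \tag{3}$$

Finally, $u/(1-Kv)=1/(1+\sigma+J/W)$. By (1), one of (2) and (3) fails when $\delta$ is small enough. ∎

The product in (1) is at most $(J+1)^{-(m-1)\eta/m}$. Hence every positive $\eta<\eta^*(m,W,\sigma)$ satisfies
$$\frac{m-1}{m}\,\eta\,\ln(J+1)\ \le\ \ln\min\Big\{\frac1\eta,\ 1+\sigma+\frac JW\Big\} \tag{4}$$
for all integers $1\le J\le(m-1)W/m$.

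### 5.2 Rules of the parallel kind

Theorem 2 exhibits one bad period. For rules built like parallel reclaiming, the loss can be made permanent.

Call a budget rule *symmetric* if it has three properties:

- budgets change only by refills and by being consumed during execution;
- the consumption rates change only at transitions 1 and 5;
- active servers with equal parameters have equal rates, on every processor.

The rates may depend on the whole history.

**Theorem 3.** *Consider a server $S_0$ with bandwidth $u$ and period $P_0=\lceil2/u\rceil$, and $mJ$ small servers with period $1$ and bandwidth $v\le u$. Let a symmetric rule provide temporal isolation on this set. Then there is a run in which more than $m$ servers are eventually backlogged forever, while the long-run average number of busy processors is at most*
$$1+\frac{m\ln(2/u)}{\ln(J+1)} .$$

*Proof.* Let $y=\ln(2/u)/\ln(J+1)$. We may assume $y<1$, since otherwise the bound exceeds $m$.

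Suppose that, at some time in some run, $S_0$ and $k\ge m$ small servers are active, and the common rate $r$ of the small ones satisfies $r\ge vk/(ym)$. Before the next event, give an endless job to every active server, and release nothing else. Transitions 1 and 5 never occur again, so the rates stay fixed. The small servers then use on average at most $kv/r\le ym$ processors, and $S_0$ uses at most one. This is the required run.

Otherwise, $r<vk/(ym)$ in every such state, and we derive a contradiction. Split the small servers into $J$ batches of $m$. Put $z_0=1$ and $z_j=z_{j-1}(1-y/j)$, so that $z_J\le u/2$. Give $S_0$ an endless job at time $0$. For $n=1,\dots,P_0-1$, release batch $j$ at time $n-z_{j-1}$, with jobs of length $z_{j-1}y/j$. All the resulting deadlines precede $P_0$.

Assume inductively that all small servers are Inactive just before time $n-1$. While batch $j$ runs, between $m$ and $mj$ small servers are active, so $r<vj/y$. Each server of the batch therefore spends less than $vz_{j-1}$ of its budget. It finishes at time $n-z_j$ and, by transition 5, is Inactive before time $n$. This continues the induction.

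Thus the batches occupy all processors during $[n-1,n-z_J)$. In its first period, $S_0$ executes for at most $(P_0-1)u/2+1<uP_0$, contrary to temporal isolation. ∎

For fixed $u$ and $m$, the bound tends to one processor as $J$ grows. This holds however small the total bandwidth $mJv$ of the small servers is.

## 6 A matching reclaiming rule

The new rule, which we call *level reclaiming*, has two parameters: a margin $c\in[0,\sigma]$ and a target $\eta\in[0,1]$.

Each active server stores a value $\hat\lambda_i$, the highest level $\lambda(A(t))$ seen since its current server period began. Transitions 1 and 3 reset $\hat\lambda_i$ to the current level, and the activation of another server may raise it. While $S_i$ executes,
$$\mathrm dq_i=-\min\Big\{s(A(t))+cu,\ \ \frac{\max\{U_i,\hat\lambda_i\}}{\eta}\Big\}\,\mathrm dt. \tag{5}$$
For $\eta=0$ the second term is omitted.

The first term is the parallel rate plus a margin. It is at most $1$, because $c\le\sigma$, and at most $1+2c$ times the parallel rate, because $s(A)\ge u/2$. The second term lets the budget last for a fraction $\eta$ of the fair share. With $c=\eta=0$, the rule is parallel reclaiming.

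**Choice of the parameters.** We require
$$\varepsilon:=(2+c)\eta\le1\qquad\text{and}\qquad(1+5\varepsilon)\max\{1,\varepsilon W\}^{\eta}\le1+c. \tag{6}$$
These conditions do not involve the periods or the number of servers.

For example, let $m=8$, $W=1000$ and $\sigma=2$. By Lemma 1, parallel reclaiming guarantees less than $0.12\%$ of the fair share. Condition (6) holds with $c=2$ and $\eta=5\%$. By (4) with $J=500$, no budget rule can guarantee $24\%$ on all such sets.

## 7 Proof of correctness and optimality

### 7.1 Proof for level reclaiming

We assume (6) and consider a run up to its first deadline miss, if there is one. Write $s(t)=s(A(t))$ and $\lambda(t)=\lambda(A(t))$. For an active server, put
$$\varphi_i(t)=\frac{U_i}{\max\{U_i,\hat\lambda_i\}},\qquad x_i(t)=\max\Big\{\frac{U_i}{s(t)+cu},\ \eta\varphi_i(t)\Big\}.$$
Then $\varphi_i(t)$ is the smallest fair share of $S_i$ so far in its current period, and the rate in (5) is $U_i/x_i(t)$.

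**Definition 4.** The *virtual time* of $S_i$ is $V_i(t)=d_i-q_i/U_i$ when the server is active, and $V_i(t)=t$ otherwise. Its *lag* is $\ell_i(t)=t-V_i(t)$. We say that $S_i$ *serves the instant $\tau$ at time $t$* if it executes at $t$ and $V_i(t)=\tau$.

**Lemma 2.**

1. *$V_i$ is non-decreasing, and it grows at rate $1/x_i$ during execution. In particular, $S_i$ serves each instant at most once.*
2. *The lag is $0$ at the start of each server period. A server with positive lag is contending.*
3. *If $S_i$ serves $\tau$ at time $t$, then $\tau\in[d_i-P_i,d_i)$ for its deadline $d_i$ at $t$. Moreover, $S_i$ is active at all times between $t$ and $\tau$, both included.*

*Proof.* Transitions 1–4 leave $V_i$ unchanged, and transition 5 occurs only when $V_i\le t$. Together with (5), this gives part 1.

Transitions 1 and 3 give $V_i=t$. A server that remains ActiveNonContending or Recharging has $V_i>t$. This gives part 2.

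In part 3, the range of $\tau$ follows from $0<q_i\le Q_i$. If $\tau\le t$, the server has been active since $d_i-P_i\le\tau$. If $\tau>t$, then $V_i>\tau$ after time $t$, so transition 5 can occur only after $\tau$. ∎

We now attach a weight to processor time. Let $b=\varepsilon u$, and call a server *small* if $U_i\le b$. Let $\mu(t)$ be the level of the set of active small servers. Define
$$g(\theta)=(u+5b)\max\Big\{1,\frac{\min\{\theta,b\}}v\Big\}^{\eta},\qquad \omega(t)=s(t)+g(\mu(t))-u-b .$$
The function $g$ is non-decreasing, and $\theta g'(\theta)=\eta g(\theta)$ for $v<\theta<b$. By (6),
$$u+5b\le g\le(1+c)u,\qquad \eta g\le b,\qquad 0<\omega(t)\le s(t)+cu. \tag{7}$$

The *price* of an active server is $p_i(t)=\omega(t)x_i(t)$. It is the weighted processor time that the server needs per unit of virtual time.

Call $S_i$ *boosted* at $t$ if $\eta\,\omega(t)\varphi_i(t)>U_i$. By (7), a boosted server has $p_i=\eta\omega\varphi_i$, and any other has $p_i\le U_i$.

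**Lemma 3.** *If $S_i$ is boosted at $t$, then $U_i<b$, $\mu(t)\le\lambda(t)<b$ and $p_i(t)\le b\,\varphi_i(t)$. If in addition $\mu(t)>0$, then*
$$p_i(t)\le\eta\int_{\mu(t)}^{\infty}g(\theta)\min\Big\{1,\frac{U_i}{\theta}\Big\}\frac{\mathrm d\theta}{\theta}. \tag{8}$$
*In particular, every active server has $p_i(t)\le u$.*

*Proof.* We omit the argument $t$. Let $M=\max\{\lambda,u\}$. By (F1), $U(A)\le mM$. So $\omega\le M+u+cu\le(2+c)M$.

Since $\varphi_i\le U_i/\max\{U_i,\lambda\}$, being boosted implies
$$\max\{U_i,\lambda\}<\eta\omega\le\varepsilon M .$$
As $\varepsilon\le1$, this forces $M=u$, and so $\eta\omega\le b$. Also $\mu\le\lambda$, since the level does not decrease when a set grows. The first assertions follow, and so does the last, because $b\le u$.

Suppose now that $\mu>0$. Then $\lambda>0$ and $N_A(\lambda)=m$. Let $\alpha m$ be the number of active servers that are not small. Each of them contributes $1$ to $N_A(\lambda)$. The small servers, which include $S_i$, therefore contribute $(1-\alpha)m>0$.

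Replacing $\lambda$ by $(1-\alpha)\lambda$ raises this contribution to at most $m$, so $\mu\le(1-\alpha)\lambda$. With $z=U_i/\mu$, this gives
$$\varphi_i\le\min\{1,(1-\alpha)z\}.$$

Since $N_A(b)\le m$, the active small servers have total bandwidth at most $mb$. Hence $s\le\alpha u+b+u$, and
$$\omega\le\alpha u+g(\mu)\le(1+\alpha)g(\mu).$$

Let $I(z)=\int_\mu^\infty\min\{1,U_i/\theta\}\,\mathrm d\theta/\theta$. This equals $z$ for $z\le1$ and $1+\ln z$ for $z\ge1$. The function $I$ is increasing and concave, with $I(0)=0$ and
$$I\Big(\frac1{1-\alpha}\Big)=1-\ln(1-\alpha)\ge1+\alpha .$$
It follows that $I(z)\ge(1+\alpha)\min\{1,(1-\alpha)z\}$ for all $z\ge0$. Thus $p_i\le\eta g(\mu)I(z)$, which implies (8) because $g$ is non-decreasing. ∎

Different servers may serve the same instant at different times, and hence at different prices. The next lemma bounds their total in terms of the state at that instant alone.

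**Lemma 4.** *Fix an instant $\tau$. For each server $S_i$ that serves $\tau$, let $t_i$ be the time at which it does so. Then*
$$\sum_ip_i(t_i)\le m\,\omega(\tau)-(m-1)u .$$

*Proof.* Put $\mu^*=\mu(\tau)$. By Lemma 2, all these servers belong to $A(\tau)$. Those not boosted at $t_i$ contribute at most $U(A(\tau))$.

The boosted ones are small, and each has price at most $b$. Lemma 2 also gives the following property.

> (∗) In any set of servers with $t_i<\tau$, all members are active at the latest of their times $t_i$.

Place each boosted server in the first of four groups that applies to it.

*Group 1: $t_i\ge\tau$.* The instant $\tau$ lies in the elapsed part of the server's current period, so $\varphi_i(t_i)\le f_i(A(\tau))$. By Lemma 3 and (F3), the group contributes at most $mb$. This is the reason for remembering the highest level in (5).

*Group 2: $\mu(t_i)=0$.* By (∗) and (F2), the group has at most $m$ members. It contributes at most $mb$.

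*Group 3: $U_i>\mu^*$.* Apply (F2) to the small servers active at $\tau$. If $\mu^*=0$, there are at most $m$ of them. Otherwise each member of the group contributes $1$ to a sum equal to $m$. In both cases the group contributes at most $mb$.

*Group 4: the remaining set $E$.* Suppose that $E$ is not empty. Its members satisfy $v<\mu(t_i)<b$ and $U_i\le\theta^*$, where $\theta^*=\min\{\mu^*,b\}$. In particular $\theta^*\ge v$.

Let $E(\theta)=\{i\in E:\mu(t_i)\le\theta\}$. By (∗) and (F1),
$$N_{E(\theta)}(\theta)\le m .$$
We also have $U(E)\le m\theta^*$. If $\theta^*=\mu^*$, this follows from (F1) at time $\tau$. If $\theta^*=b$, it follows from $E=E(b)$ and the last display. So $N_{E(\theta)}(\theta)\le m\theta^*/\theta$ as well.

Summing (8) over $E$ and using (7),
$$\begin{aligned}
\sum_{i\in E}p_i(t_i)&\le\eta\int_v^\infty g(\theta)N_{E(\theta)}(\theta)\frac{\mathrm d\theta}\theta\\
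&\le m\int_v^{\theta^*}\eta g(\theta)\frac{\mathrm d\theta}{\theta}+mb\int_{\theta^*}^\infty\frac{\theta^*}{\theta^2}\,\mathrm d\theta\\
&=m\big(g(\mu^*)-u-5b\big)+mb .
\end{aligned}$$
The last expression is non-negative, so the bound also holds when $E$ is empty.

Adding all contributions gives
$$U(A(\tau))+m\big(g(\mu^*)-u-b\big)=m\,\omega(\tau)-(m-1)u.\qquad∎$$

**Theorem 4.** *If $0\le c\le\sigma$ and (6) holds, then no server misses a deadline under level reclaiming, and the rule is $\eta$-fair.*

*Proof.* Suppose that the first miss occurs at time $d$. Call an active server *relevant* while its deadline is at most $d$. Let $n(t)$ be the number of relevant servers executing at $t$, and define
$$D(t)=\int_t^d\Big[(m-1)u-\big(m-n(t')\big)\omega(t')\Big]\mathrm dt' .$$

*Step 1: a positive lag gives a larger value of $D$ at an earlier time.* Let $S_j$ be relevant with $\ell_j(t)>0$. By Lemma 2, there is a last time $a<t$ in its current period with $\ell_j(a)=0$, and $S_j$ contends throughout $(a,t)$. In that interval there are two cases.

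- If $S_j$ waits, then $n=m$ and $\ell_j'=1$. The integrand equals $(m-1)u\,\ell_j'$.
- If $S_j$ executes, then $n\ge1$ and $\ell_j'=1-1/x_j$. Lemma 3 gives $\omega\le u/x_j$. The integrand is at least $(m-1)(u-\omega)\ge(m-1)u\,\ell_j'$.

Therefore
$$D(a)-D(t)\ge(m-1)u\,\ell_j(t)>0. \tag{9}$$

*Step 2: choice of the window.* Let $t_0$ maximise the continuous function $D$ on $[0,d]$. The server that misses its deadline reaches time $d$ with positive lag. Applying (9) to it gives $D(t_0)>D(d)=0$. By (9) again, no relevant server has positive lag at $t_0$.

*Step 3: the work in the window.* Every instant served by a relevant server during $[t_0,d)$ is smaller than $d$, by Lemma 2. It is also at least $t_0$. Indeed, a server that is relevant or Inactive at $t_0$ has $V_i(t_0)\ge t_0$. Any other server never becomes relevant, because its successive deadlines do not decrease.

Along each server's execution, substitute $\tau=V_i(t)$, so that $\omega\,\mathrm dt=p_i\,\mathrm d\tau$. Lemma 4 then yields
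$$\int_{t_0}^dn(t)\,\omega(t)\,\mathrm dt\le\int_{t_0}^d\big[m\,\omega(\tau)-(m-1)u\big]\mathrm d\tau .$$
This says that $D(t_0)\le0$, a contradiction.

So no deadline is missed, and a server backlogged throughout a period spends its whole budget $U_iP_i$ in it. Its rate is $U_i/x_i$. During that period $x_i\ge\max\{U_i,\eta f_i(B)\}$, by (F3) and $s+cu\le1$. Hence the rule is $\eta$-fair. ∎

### 7.2 Proof of optimality

**Theorem 5.** *Let $m\ge2$ and $W\ge2$.*

*(a) With no slack, parallel reclaiming is within a factor of two of the best guarantee:*
$$\frac m{2(m-1)W+1}\le\eta^*(m,W,0)\le\frac m{(m-1)(W+1)} .$$

*(b) For $0\le\sigma\le1$,*
$$\frac1{34}\cdot\frac{\sigma+1/W}{\ln(3+\sigma W)}\le\eta^*(m,W,\sigma)\le9\cdot\frac{\sigma+1/W}{\ln(3+\sigma W)} .$$

*(c) Fix $\sigma_0>0$. As $W\to\infty$, uniformly in $m\ge2$ and $\sigma\ge\sigma_0$,*
$$1-o(1)\ \le\ \eta^*(m,W,\sigma)\cdot\frac{\ln W}{\ln(1+\min\{\sigma,\ln W\})}\ \le\ \frac m{m-1}+o(1).$$

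*Proof.* The guarantees of Lemma 1 and Theorem 4 remain valid when the spread decreases or the slack increases. They therefore give lower bounds on $\eta^*$. For the upper bounds, take any positive $\eta<\eta^*$. Every integer $1\le J\le W/2$ is allowed in Theorem 2.

(a) The lower bound is Lemma 1. Theorem 2 with $J=1$ requires $1-\frac{m-1}m\eta\ge\frac W{W+1}$, which is the upper bound.

(b) Put $\Lambda=\ln(3+\sigma W)>1$. Take $J=\max\{1,\lfloor\sigma W/2\rfloor\}$. Then
$$\ln(J+1)\ge\ln\max\{2,\sigma W/2\}\ge\Lambda/3,\qquad \ln(1+\sigma+J/W)\le\tfrac32(\sigma+1/W).$$
The upper bound follows from (4) and $m/(m-1)\le2$.

For the lower bound, use level reclaiming with $c=\sigma$ and $\eta=\sigma/(32\Lambda)$. Then $\varepsilon\le3\eta\le\sigma\le1$, and
$$\ln\big[(1+5\varepsilon)\max\{1,\varepsilon W\}^\eta\big]\le15\eta+\eta\Lambda\le\sigma/2\le\ln(1+\sigma).$$
So (6) holds. Together with Lemma 1,
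$$\eta^*\ge\max\Big\{\frac{\sigma}{32\Lambda},\frac1{2W}\Big\}\ge\frac{\sigma+1/W}{34\Lambda}.$$

(c) Put $L=\ln W$, and take $J=\lfloor W/L\rfloor$ in (4). This gives
$$\frac{m-1}m\,\eta\,(L-\ln L)\le\min\Big\{\ln\frac1\eta,\ \ln(1+\sigma)+\frac1L\Big\}.$$
The second entry is $(1+o(1))\ln(1+\sigma)$, because $\sigma\ge\sigma_0$. If $\eta\ge1/L$, the first entry is at most $\ln(1+L)$. If $\eta<1/L$, then $\eta\le\ln(1+L)/L$ already holds for large $W$. In both cases the upper bound follows.

For the lower bound, fix $\delta\in(0,1)$ and take
$$c=\min\Big\{\sigma,\frac L{(\ln L)^2}\Big\},\qquad\eta=(1-\delta)\frac{\ln(1+c)}L .$$
Then $\varepsilon=O(1/\ln L)$ uniformly, and $c\ge\sigma_0$ for large $W$. So, for large $W$,
$$(1+5\varepsilon)\max\{1,\varepsilon W\}^\eta\le(1+5\varepsilon)(1+c)^{1-\delta}\le1+c ,$$
and Theorem 4 applies. Finally, $\ln(1+c)\ge(1-o(1))\ln(1+\min\{\sigma,L\})$, and $\delta$ was arbitrary. ∎

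## 8 Conclusions

For hard reservations under G-EDF, GRUB's proportional-share guarantee does not carry over to two or more processors. Over all sets admitted by the GFB test, the guarantee of parallel reclaiming can be improved by at most a factor of two. With a fixed slack, level reclaiming reduces the loss from order $W$ to order $\log W$. No on-line budget rule improves on its worst-case guarantee by more than a factor $m/(m-1)+o(1)$.

We have not closed this last factor, nor measured the cost of maintaining the level in a kernel. The limits are worst cases over server sets and their periods, so particular sets may allow more. An on-line algorithm that beats them on every set must change more than the budgets, for example by running depleted servers or by leaving EDF order.
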